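\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A short proof of the accessibility condition for discrete-time linear systems on Lie groups}
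\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavalheiro, Santana and Viscovini proved that a discrete-time linear system on a connected Lie group is accessible exactly when a certain subalgebra $\fh$, invariant under the automorphism of the system, is the whole Lie algebra. We give a simpler proof, which covers all the cases they treat: the control range is a neighborhood of the origin that is either open and connected or convex, and the dependence on the control is continuous, and $C^1$ in the interior. The sufficiency of the condition follows from one identity for concatenated controls and one dimension count. The same identity shows that, for such an accessible system in dimension $n$, the reachable sets have interior points after $n(n+1)/2$ steps.
\end{abstract}

\section{Introduction}

A control system is controllable when any state can be steered to any other. For nonlinear systems this is difficult to decide, and one usually begins with the weaker property of accessibility: the points that can be reached from a given state, and those that can be steered to it, should form sets with nonempty interior. Accessibility can often be tested by Lie algebraic means (see Sontag \cite{Sontag}).

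For continuous-time linear systems on a Lie group, the test is the Lie algebra rank condition (see Ayala and Tirao \cite{AT}). It asks that no proper subalgebra contain the control vectors and be invariant under the derivation induced by the drift. In discrete time, the model is Kalman's rank condition for $x_{k+1}=Ax_k+Bu_k$. Invertible nonlinear systems on manifolds were studied by Jakubczyk and Sontag \cite{JS} and by Albertini and Sontag \cite{AS}.

Colonius, Cossich and Santana \cite{CCS} introduced discrete-time linear systems on a connected Lie group $G$. These can be written as
\begin{equation}\label{system}
g_{k+1}=f_{u_k}(g_k),\qquad f_u(g)=F(u)\,\psi(g),\qquad u\in U\subset\R^m,
\end{equation}
where $\psi$ is a Lie group automorphism of $G$ and $F:U\to G$ satisfies $F(0)=e$. We assume throughout that
\begin{itemize}
\item[(H1)] $U$ is a neighborhood of $0$ which is either open and connected, or convex;
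\item[(H2)] $F$ is continuous on $U$ and of class $C^1$ on $\Omega=\inte U$.
\end{itemize}
Let $\fg$ be the Lie algebra of $G$, and let $\fh$ be the smallest $d\psi_e$-invariant subalgebra containing the images of the right-trivialized derivatives of $F$ at the points of $\Omega$. The main theorem of Cavalheiro, Santana and Viscovini \cite{CSV} says that \eqref{system} is accessible if and only if $\fh=\fg$. It is their Theorem 3.8 for open connected $U$, and their Theorem 3.17 for compact convex $U$. Theirs is the only earlier proof that we know. Statement numbers and comparisons below refer to the arXiv version of \cite{CSV}.

The substantial part of the theorem is sufficiency. In \cite{CSV} one fixes a map into a reachable set whose derivative has an image $W$ of maximal dimension, and five lemmas (3.10--3.14) then show that $W=\fh$. They involve four auxiliary product maps, each compared with $W$ by maximality.

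We work instead with the \emph{sum} $V$ of the images $E_w$ of the derivative of the end-point map, taken over all finite control sequences $w$ in $\Omega$. The product rule gives
\[
E_{wv}=E_w+A_wE_v
\]
with $A_w$ invertible. All the invariance properties of $V$ can be read from this identity, with no appeal to maximality, and they give $\fh\subset V$. Maximality is then used once, at the end, to pass from $V=\fg$ to a single $w$ with $E_w=\fg$. In addition, the two kinds of control range are handled together. We also do not need the result, quoted in \cite[Lemma 3.4]{CSV}, that a reachable set with interior already has interior at some fixed time.

Several ingredients are borrowed. The use of right-trivialized derivatives for this problem, the differentiation of $\Ad$ to obtain brackets, and the foliation argument for necessity come from \cite{CSV} (see Lemma 3.12 and Proposition 3.7 there). Raising the rank by prolonging a control is a classical device (see Krener \cite{Krener}). The form used here is familiar from switched linear systems with invertible matrices, where a single switching sequence realizes the whole reachable subspace (see Conner and Stanford \cite{CS} and Ge, Sun and Lee \cite{GSL}). Mason and Girard \cite{MG} study the length of such sequences. Our observation is that the right-trivialized linearization of \eqref{system} is a switched linear system whose modes are the control values, and that its reachable subspace $V$ is a subalgebra. No result from these papers is assumed.

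Section \ref{prelim} fixes the notation and states the textbook facts that we use. Section \ref{access} contains the proof, a bound on the time needed to obtain interior points, and two examples.

\section{Preliminaries}\label{prelim}

We write $\fg=T_eG$, $n=\dim G\geq1$ and $\Psi=d\psi_e$, and we denote by $R_g$ the right translation by $g$.

A \emph{word} of length $|w|=k\geq1$ is an element $w=(u_1,\dots,u_k)$ of $U^k$, and $wv$ is the concatenation of the words $w$ and $v$. We put $f_w=f_{u_1}\circ\cdots\circ f_{u_k}$, so that the last letter acts first.

\begin{definition}
The reachable and controllable sets of $g\in G$ at time $k$ are
\[
\cR_k(g)=\{f_w(g):w\in U^k\},\qquad \cC_k(g)=\{f_w^{-1}(g):w\in U^k\}.
\]
Their unions over $k\geq1$ are denoted by $\cR(g)$ and $\cC(g)$. The system is \emph{accessible} if $\cR(g)$ and $\cC(g)$ have nonempty interior for every $g\in G$. We abbreviate $\cR_k=\cR_k(e)$.
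\end{definition}

Extend $F$ to words by
\[
F(w)=F(u_1)\,\psi(F(u_2))\cdots\psi^{k-1}(F(u_k)).
\]
This end-point map is $C^1$ on each $\Omega^k$. Since $\psi$ is a homomorphism,
\begin{equation}\label{solution}
f_w(g)=F(w)\,\psi^{|w|}(g)\qquad\text{and}\qquad F(wv)=F(w)\,\psi^{|w|}(F(v)).
\end{equation}
In particular, $\cR_k=F(U^k)$.

Besides the submersion theorem, we use the subgroup--subalgebra correspondence and the Frobenius charts from which it is built (see \cite[Chapters 1 and 3]{Warner}). Let $\fl\subset\fg$ be a subalgebra, and let $L$ be the subgroup generated by $\exp\fl$.
\begin{itemize}
\item[(L1)] $L$ is the connected Lie subgroup, not necessarily closed, with Lie algebra $\fl$. The elements of $\fl$ are the velocities at $e$ of the $C^1$ curves of $G$ that lie in $L$. In particular, $L=G$ only if $\fl=\fg$.
\item[(L2)] Every point of $G$ has an open neighborhood $O$ with a smooth map $\pi:O\to\R^{n-\dim\fl}$ such that $\ker d\pi_g=d(R_g)_e(\fl)$ for all $g\in O$, and each level set of $\pi$ lies in a single coset $Lg$.
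\end{itemize}

\section{Conditions for Accessibility}\label{access}

To establish accessibility, it suffices to look at one reachable set of the identity.

\begin{lemma}\label{reduction}
If $\cR_k$ has nonempty interior, then so do $\cR_k(g)$ and $\cC_k(g)$ for every $g\in G$.
\end{lemma}

\begin{proof}
By \eqref{solution}, $\cR_k(g)=\cR_k\,\psi^k(g)$ and $\cC_k(g)=\psi^{-k}(\cR_k^{-1}g)$. Both are images of $\cR_k$ under homeomorphisms of $G$.
\end{proof}

\subsection{Main results}

Let $a$ be a $C^1$ map from an open subset of $\R^N$ to $G$. As in \cite{CSV}, we denote its right-trivialized derivative by
\[
\hat da_x=d(R_{a(x)^{-1}})_{a(x)}\circ da_x:\R^N\longrightarrow\fg .
\]
Thus $\hat da_x(y)$ is the velocity at $t=0$ of the curve $\gamma_a(t)=a(x+ty)\,a(x)^{-1}$, which satisfies $\gamma_a(0)=e$. For a pointwise product $ab$ we have $\gamma_{ab}=\gamma_a\cdot a(x)\gamma_b\,a(x)^{-1}$, and also $\gamma_{\psi\circ a}=\psi\circ\gamma_a$. Hence
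\begin{equation}\label{rules}
\hat d(ab)_x=\hat da_x+\Ad(a(x))\,\hat db_x,\qquad \hat d(\psi\circ a)_x=\Psi\,\hat da_x .
\end{equation}

\begin{definition}
We denote by $\fh$ the smallest $\Psi$-invariant subalgebra of $\fg$ that contains $\im\hat dF_u$ for every $u\in\Omega$, and by $H$ the subgroup generated by $\exp\fh$.
\end{definition}

The following proposition will give necessity. Its proof is that of \cite[Proposition 3.7]{CSV}, arranged so as to include the boundary points of $U$.

\begin{proposition}\label{image}
We have $\psi(H)\subset H$ and $F(U)\subset H$.
\end{proposition}

\begin{proof}
The first inclusion follows from $\psi(\exp X)=\exp(\Psi X)$.

For the second, fix $u_0\in U$ and apply (L2) to $\fh$ at the point $F(u_0)$. By (H1) and (H2), there is an open ball $B$ about $u_0$ such that $F(B\cap U)\subset O$ and such that $B\cap\Omega$ is convex and dense in $B\cap U$. On $B\cap\Omega$ the map $\pi\circ F$ has zero derivative, because $\im\hat dF_u\subset\fh$. So it is constant there and, by continuity, on $B\cap U$. The coset $HF(u)$ is therefore a locally constant function of $u\in U$. As $U$ is connected, this coset always equals $HF(0)=H$.
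\end{proof}

We now state the theorem, both in terms of the values of $F$ and in terms of its derivatives.

\begin{theorem}[Cavalheiro, Santana and Viscovini]\label{main}
Let $G$ be connected and assume {\rm(H1)} and {\rm(H2)}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The system \eqref{system} is accessible.
\item[\rm(b)] The only subgroup $L\subset G$ with $F(U)\subset L$ and $\psi(L)\subset L$ is $G$.
\item[\rm(c)] $\fh=\fg$.
\end{itemize}
\end{theorem}

The proof requires one more lemma. Let $\cW=\bigcup_{k\geq1}\Omega^k$ be the set of words with letters in $\Omega$. For $w\in\cW$ put
\[
E_w=\im\hat dF_w\subset\fg,\qquad A_w=\Ad(F(w))\,\Psi^{|w|}\in \mathrm{GL}(\fg).
\]
Applying \eqref{rules} to the second formula in \eqref{solution} gives $\hat dF_{wv}(y,z)=\hat dF_w(y)+A_w\,\hat dF_v(z)$. Therefore
\begin{equation}\label{key}
E_{wv}=E_w+A_wE_v\qquad\text{for all }w,v\in\cW.
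\end{equation}

\begin{lemma}\label{span}
The subspace $V=\sum_{v\in\cW}E_v$ is a $\Psi$-invariant subalgebra. Hence $\fh\subset V$.
\end{lemma}

\begin{proof}
By \eqref{key}, each $A_w$ maps $V$ into $V$, and hence onto $V$, being invertible. The one-letter word $0$ has $A_0=\Psi$. So $\Psi$ maps $V$ onto $V$, and so does $\Ad(F(w))=A_w\Psi^{-|w|}$ for every $w\in\cW$.

Any $X\in E_w$ is the velocity at $t=0$ of a curve $\gamma(t)=F(w+ty)F(w)^{-1}$. For $Y\in V$ and small $t$ we have just seen that $\Ad(\gamma(t))Y\in V$. Differentiating at $t=0$ gives $[X,Y]\in V$. Since the $E_w$ span $V$, it follows that $[V,V]\subset V$. Finally, $V$ contains $E_u=\im\hat dF_u$ for every $u\in\Omega$, so it contains $\fh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a)$\Rightarrow$(b). Such a subgroup $L$ contains every $F(w)$, hence contains $\cR(e)$ and has an interior point. So $L$ is an open subgroup of the connected group $G$, and $L=G$.

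(b)$\Rightarrow$(c). Proposition \ref{image} gives $H=G$, so $\fh=\fg$ by (L1).

(c)$\Rightarrow$(a). By Lemma \ref{span}, $V=\fg$. Choose $w\in\cW$ with $\dim E_w$ as large as possible. Then \eqref{key} forces $A_wE_v\subset E_w$ for every $v\in\cW$. Summing over $v$,
\[
E_w\supset A_wV=A_w\,\fg=\fg .
\]
Thus $F:\Omega^{|w|}\to G$ is a submersion at $w$, and $F(w)$ is an interior point of $\cR_{|w|}$. By Lemma \ref{reduction}, the system is accessible.
\end{proof}

\begin{remark}
A second description of $\fh$ is given in \cite{CSV}. The subgroup $H^*$ generated by $F(U)$ is path connected. By Yamabe's theorem \cite{Yamabe}, every path connected subgroup of a Lie group is a connected Lie subgroup, so $H^*$ has a Lie algebra $\fh^*$. Since $F(U)\subset H^*\subset H$, fact (L1) gives $\im\hat dF_u\subset\fh^*\subset\fh$ for all $u\in\Omega$. Hence $\fh$ is also the smallest $\Psi$-invariant subalgebra containing $\fh^*$. Yamabe's theorem serves only to define $\fh^*$, and plays no part in the proof of Theorem \ref{main}.
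\end{remark}

\begin{remark}\label{adrank}
The ad-rank theorem \cite[Theorem 3.18]{CSV} corresponds to the word $w=(0,\dots,0)$ of length $n$, and the computation is the same as there. We have $F(w)=e$, and \eqref{key} gives
\[
E_w=E_0+\Psi E_0+\dots+\Psi^{n-1}E_0 .
\]
By the Cayley--Hamilton theorem, this is the smallest $\Psi$-invariant subspace containing $\im\hat dF_0$. The ad-rank condition says that it equals $\fg$, and then $e\in\inte\cR_n$ by the submersion theorem.
\end{remark}

Keeping track of the lengths of the words gives a time bound that depends only on the dimension. The count is of the kind used for switched linear systems (compare \cite{MG}). We do not claim that it is optimal for the systems \eqref{system}.

\begin{corollary}\label{time}
Under the hypotheses of Theorem \ref{main}, suppose that the system is accessible. Then $\cR_k(g)$ and $\cC_k(g)$ have nonempty interior for all $g\in G$ and all $k\geq n(n+1)/2$.
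\end{corollary}

\begin{proof}
Let $V_0=0$, and let $V_j$ be the sum of the $E_v$ with $v\in\cW$ and $|v|\leq j$. By \eqref{key},
\[
V_{j+1}=V_1+\sum_{u\in\Omega}A_uV_j .
\]
So the increasing chain $(V_j)$ becomes constant as soon as two consecutive terms agree. Its union is $V=\fg$, and therefore $\dim V_j\geq j$ for $j\leq n$.

We show by induction that, for $1\leq j\leq n$, some $w\in\cW$ satisfies $|w|\leq j(j+1)/2$ and $\dim E_w\geq j$. For $j=1$ this holds because $V_1\neq0$. Let $w$ be a word obtained for $j-1$. If $\dim E_w\geq j$, keep it. Otherwise $A_wV_j\not\subset E_w$, so $A_wE_v\not\subset E_w$ for some $v$ with $|v|\leq j$, and the word $wv$ works by \eqref{key}.

For $j=n$ we obtain $\inte\cR_{|w|}\neq\emptyset$ with $|w|\leq n(n+1)/2$. The sets $\cR_k$ increase with $k$, since appending the letter $0$ to a word does not change the value of $F$. Lemma \ref{reduction} finishes the proof.
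\end{proof}

\subsection{Examples}

\begin{example}
Let $G=\R^n$, $\psi(x)=Ax$ with $A$ invertible, and $F(u)=Bu$. For a word $w\in\cW$ of length $k$ we have $A_w=A^k$, and $E_w$ is the image of $(B\;\;AB\;\cdots\;A^{k-1}B)$. Here \eqref{key} is the splitting of a Kalman matrix into two blocks, and $\fh=\fg$ is Kalman's condition.
\end{example}

\begin{example}
Let $G$ be the simply connected Heisenberg group. Its Lie algebra has a basis $X,Y,Z$ with $[X,Y]=Z$ and $Z$ central. Define $\psi$ by $\Psi X=Y$, $\Psi Y=X$ and $\Psi Z=-Z$, and let $F(u)=\exp(uX)$ on $U=[-1,1]$. For $u\in\Omega$,
\[
E_u=\R X,\qquad A_uX=Y+uZ,\qquad A_uY=X,\qquad A_uZ=-Z.
\]
The smallest $\Psi$-invariant subspace containing $E_0$ is $\spn\{X,Y\}$, so the ad-rank condition fails. Nevertheless $\fh=\fg$, and the system is accessible. Indeed, \eqref{key} gives
\[
E_{(a,b,c)}=\spn\{X,\;A_aX,\;A_aA_bX\}=\spn\{X,\;Y+aZ,\;X-bZ\},
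\]
which equals $\fg$ exactly when $b\neq0$. The bracket direction $Z$ arises from the dependence of $A_u$ on $u$, as in the proof of Lemma \ref{span}.
\end{example}

\section{Conclusion}

Under (H1) and (H2), the sufficiency of the accessibility condition of \cite{CSV} on a connected Lie group comes from two uses of the identity $E_{wv}=E_w+A_wE_v$. First, it makes the sum of the $E_w$ a $\Psi$-invariant subalgebra. Second, when that sum is $\fg$, it shows that any $E_w$ of maximal dimension is $\fg$. The argument takes only one derivative of $F$, and it also yields interior points within $n(n+1)/2$ steps. We leave open the question of the best such bound.

\end{document}
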